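# On the Growth Rate of Incrementally Constructed Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Ripple Down Rules methodology, an error is repaired by splitting the rule that caused it, and the knowledge base is never reorganised. The same knowledge may therefore have to be entered many times, yet the systems built in this way have been found to remain small. We determine the cost of this discipline when cases arrive at random. Suppose that some unrestricted learner makes $M$ mistakes on $T$ cases, where $\log T\le M\le T$. We show that the number of corrections needed by the best expert is, in the worst domain,
$$\Theta\Big(\min_{k\ge 1}\big\{M2^k/k+T^{1/k}\big\}\Big).$$
Hence local repair loses only a constant factor exactly when $T$ is polynomial in $M$. For small $M$, the optimal growth rate is $2^{(1+o(1))\sqrt{\log T}}$, and it becomes $2^{(1+o(1))\sqrt{2\log T}}$ if $T$ is not known in advance. For classes of fixed VC dimension $d$, the worst rate is $(\log T)^{\Theta(2^d)}$.

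## 1 Introduction

It is easier for an expert to say why one conclusion is wrong than to describe a whole domain. Ripple Down Rules (RDR) builds on this observation [5]. The system is put to use at once, and each time it errs, the expert attaches an exception to the rule that fired. No other rule is affected, so that maintenance is simple and past cases remain correctly classified. The method has been used to build commercial systems with thousands of rules; see [4] for an account.

The drawback has been recognised for a long time. An exception is valid only in the context where it was entered, so it may have to be repeated in every other context, and each repetition creates one more context. Compton, Preston, Kang and Yip [6] studied this *repetition problem* with simulated experts and found that the knowledge bases remained compact. Further simulations are reported in [9]. On the theoretical side, Kivinen, Mannila and Ukkonen [10] learn rules with exceptions from a batch of examples, and Beydoun and Hoffmann [2] analyse conditions under which incremental acquisition converges. Cao, Martin and Compton [4] formalise the interaction between user, expert and system, and prove convergence in the limit when the expert uses finitely many attributes. They leave open the speed of convergence, the evaluation of general classes of strategies, and the study of RDR in probabilistic frameworks.

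These works do not tell us how much is lost by never reorganising a knowledge base. In this paper, we answer that question for random cases, in the scenario of [4]. We compare the best RDR expert with the best learner that may replace its whole hypothesis at every step. Any such learner can be turned into an expert. If the learner makes $M$ mistakes on $T$ cases, then the expert makes $O(\Phi(M,T))$ corrections, where
$$\Phi(M,T)=\min_{k\in\{1,2,\ldots\}}\big\{M2^k/k+T^{1/k}\big\}.$$
For instance, a domain in which some learner makes a thousand mistakes on a billion cases can be acquired with fewer than 7,400 corrections on average. Our main result is that $\Phi$ is optimal up to a constant factor, even for randomised experts with unlimited computing power and arbitrary conditions. We also determine the growth rate when the lifetime of the system is unknown, and bound it from both sides for classes of fixed VC dimension.

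The upper bound borrows two standard devices: stopping an online learner at a random time [8], and updating on a geometric schedule, as in batched decision problems [12]. The lower bound needs other ideas, because an RDR expert is not limited in how often she changes her mind and can treat each context on a different schedule.

In Section 2, we describe the repetition problem informally. The framework is defined in Section 3. The growth law is proved in Section 4, and three variations are examined in Section 5. Section 6 concludes.

## 2 Repetition in Ripple Down Rules

Consider a knowledge base that decides whether a laboratory result is abnormal, with one rule for children, one for pregnant women and one for other adults. The expert discovers that the conclusions are wrong for patients who take a certain drug. An unrestricted learner revises its hypothesis once. The RDR expert has to wait for an error under each of the three rules, and ends up with six. Her next discovery may have to be entered six times. After $v$ discoveries, the number of rules may have been multiplied by $2^v$.

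The expert has an alternative. She can enter a *patch*, an exception that covers only the case at hand. A patch is of no help with other cases, but it will never need an exception of its own. She can therefore keep to an outdated view of the domain for a while, patch its errors, and then enter several discoveries together.

When cases are random, an outdated view does not get worse with time. If the expert renews her view whenever the number of cases has grown by a factor $2^k$, then she does so about $(\log T)/k$ times, and repetition accounts for about $T^{1/k}$ rules. The delay costs about $M2^k/k$ patches. These are the two terms of $\Phi$. We will show that in some domains no strategy does substantially better.

## 3 The Formal Framework

### 3.1 Basic Concepts

Logarithms are in base 2, and $[q]$ denotes $\{1,\ldots,q\}$. A *case* is a member of $X=\{0,1\}^n$. The number $n$ of attributes is finite but arbitrary, and it appears in none of our bounds except Proposition 3. We identify a propositional formula with the Boolean function it defines and with its set of models. A *class* is a set of such functions, the possible targets.

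**Definition 1.** *A* knowledge base *is a finite list $K$ of rules $(\alpha,c)$, where $\alpha$ is a formula and $c\in\{0,1\}$, such that every case $x$ satisfies the condition of exactly one rule. We say that $x$* fires *that rule, and denote its conclusion by $K(x)$.*

The next definition follows the scenario of [4, Section 3.2]. What we call an exception is the negation of the differentiating condition used there.

**Definition 2.** *Let a target $\phi$ and cases $x_1,x_2,\ldots$ be given. Put $K_0=\{(\top,1)\}$, and let $(\alpha,c)$ be the rule of $K_{t-1}$ fired by $x_t$.*

- *If $c=\phi(x_t)$, then $K_t=K_{t-1}$.*
- *Otherwise a* correction *is made. A formula $\gamma$, the* exception, *is chosen that is true of $x_t$ and false of all earlier cases that satisfy $\alpha$. Then $K_t$ is obtained by replacing $(\alpha,c)$ with $(\alpha\wedge\neg\gamma,c)$ and $(\alpha\wedge\gamma,1-c)$.*

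*An* expert *is a possibly randomised strategy that chooses $\gamma$ on the basis of the labelled cases $(x_1,\phi(x_1)),\ldots,(x_t,\phi(x_t))$.*

Note that $K_t$ is correct on $x_1,\ldots,x_t$, that its partition of $X$ refines the partitions of all earlier knowledge bases, and that its number of rules is one more than the number of corrections.

### 3.2 The Random Scenario

We compare experts with agents that are free to reorganise their knowledge.

**Definition 3.** *A* learner *is a possibly randomised strategy that computes a function $h_t:X\to\{0,1\}$ from the first $t-1$ labelled cases. It makes a* mistake *at time $t$ if $h_t(x_t)\ne\phi(x_t)$.*

Unless stated otherwise, cases are drawn independently from a distribution $P$. Neither $P$ nor $\phi$ is known to the expert or the learner.

**Definition 4.** *Let a class $\mathcal C$ and a number $T$ of cases be given. Put*
$$\operatorname{mist}(\mathcal C,T)=\inf_{\text{learners}}\ \sup_{\phi\in\mathcal C,\,P}\ \mathbb E[\text{mistakes up to time }T],$$
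$$\operatorname{corr}(\mathcal C,T)=\inf_{\text{experts}}\ \sup_{\phi\in\mathcal C,\,P}\ \mathbb E[\text{corrections up to time }T].$$
*We denote by $G(M,T)$ the supremum of $\operatorname{corr}(\mathcal C,T)$ over all $n$ and all classes with $\operatorname{mist}(\mathcal C,T)\le M$.*

Every expert defines a learner, so $\operatorname{corr}(\mathcal C,T)\ge\operatorname{mist}(\mathcal C,T)$. The function $G$ measures how wide the gap can be.

## 4 Growth Properties

### 4.1 Deferring Generalisation

We first formalise the strategy of Section 2. Time is divided into consecutive *epochs*. Throughout epoch $j$, the expert holds a function $g_j$, her *reference*.

**Lemma 1.** *Suppose that there are $v$ epochs up to time $T$, and that the current reference misclassifies the current case $W$ times. Let $A_j$ be the number of distinct vectors $(g_1(x),\ldots,g_j(x))$ with $x\in X$, and put $A_0=1$. Then exceptions can be chosen so that the number of corrections is at most*
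$$W+A_0+\cdots+A_{v-1}.$$
*If $g_1$ is constant, this is at most $W+2^{v-1}$.*

*Proof.* Call a case *unseen* if it has not been processed yet. A case $x_t$ that causes a correction is unseen when it arrives. Let it fire $(\alpha,c)$ during epoch $j$. If $g_j$ misclassifies $x_t$, the expert enters the patch $\gamma=\{x_t\}$. Otherwise she enters the *generalisation*
$$\gamma=\{x: x\text{ is unseen and }g_j(x)=1-c\}.$$
Both choices comply with Definition 2, and there are at most $W$ patches.

Consider two cases that are unseen at the start of epoch $j$ and have the same values under $g_1,\ldots,g_{j-1}$. No exception has separated them. Hence at that time, at most $A_{j-1}$ rules contain unseen cases.

During epoch $j$, call a rule *stale* if its conclusion differs from $g_j$ on some unseen case that fires it. A generalisation replaces a stale rule by two rules that are not stale. No other step increases the number of stale rules. So there are at most $A_{j-1}$ generalisations in epoch $j$.

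Finally, if $g_1$ is constant then $A_j\le 2^{j-1}$ for all $j\ge1$. ∎

The references can be taken from any learner. No assumption on the target is needed.

**Proposition 1.** *For every learner and every integer $k\ge1$, there is an expert with the following property. For all $\phi$, $P$ and $T$, if the learner makes $M$ mistakes in expectation up to time $T$, then the expected number of corrections up to time $T$ is at most*
$$(M+1)\,2^{k+1}/k+2T^{1/k}.$$

*Proof.* For $i\ge0$, put $I_i=\{2^i,\ldots,2^{i+1}-1\}$. The expert draws $u$ uniformly from $\{0,\ldots,k-1\}$ and each $\tau_i$ uniformly from $I_i$, all independently. She simulates the learner and acts as in Lemma 1. Her first reference is the constant 1. For every $i\equiv u \pmod k$, she replaces the reference by $h_{\tau_i}$ just before time $\tau_i$. At most $1+(\log T)/k$ replacements occur up to time $T$, so $2^{v-1}\le 2T^{1/k}$.

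It remains to bound $\mathbb E[W]$. Put $e_t=\Pr[h_t(x_t)\ne\phi(x_t)]$ for $t\le T$, and $e_t=0$ for $t>T$. Then $\sum_t e_t=M$. For $t\le t'\le T$, the function $h_t$ misclassifies $x_{t'}$ with the same probability $e_t$.

The first reference is used fewer than $2^{u+1}$ times, and the mean of $2^{u+1}$ is less than $2^{k+1}/k$. Each index $i$ is selected with probability $1/k$, and then $h_{\tau_i}$ is used fewer than $2^{i+k+1}$ times. Therefore
$$\mathbb E[W]\le\frac{2^{k+1}}k+\frac1k\sum_{i\ge0}2^{i+k+1}\,2^{-i}\sum_{t\in I_i}e_t=\frac{(M+1)2^{k+1}}k.\qquad∎$$

The proof uses only the exchangeability of the cases. So the proposition also holds for an arbitrary collection of $T$ cases presented in random order.

### 4.2 Layered Sources

We now look for domains that force repetition. The idea is that rare cases look exactly like more common ones until the first of them has been observed. An expert who performs well on the common cases then has to commit herself on the rare ones too, and her successive commitments divide them among many rules.

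**Definition 5.** *A* layered source *with $q$ blocks, $m$ layers and ratios $\rho_0,\ldots,\rho_{m-1}\ge2$ consists of:*

- *independent random* keys *$\theta_{b,j}$, for $b\in[q]$ and $j\in[m]$;*
- *for each block $b$ and* depth *$\ell\in\{0,\ldots,m\}$, a* generator *that reads only $\theta_{b,1},\ldots,\theta_{b,\ell}$ and outputs a random case $x$ together with bits $s_0,\ldots,s_\ell$.*

*We require the following for all $b$ and all $j<m$.*

$(*)$ *Conditionally on $\theta_{b,1},\ldots,\theta_{b,j}$, the pair $(x,s_j)$ has the same distribution for the generators of depth $j$ and of depth $m$ in block $b$.*

Put $p_0=1$ and $p_{j+1}=p_j/\rho_j$. The source produces a stream of $N$ labelled cases as follows. The keys $\theta$ are drawn once. At each step, independently, a block is drawn uniformly and a depth $\ell$ is drawn with $\Pr[\ell\ge j]=p_j$. The corresponding generator is run, and $x$ is presented with the label $s_\ell$. Given $\theta$, the cases are independent with a common distribution $P_\theta$.

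We run an expert on this stream. Should the labels be such that her strategy is undefined, we let her enter a patch, so that every error still splits one rule. For $T\le N$, let $R(T)$ be the expected number of corrections up to time $T$.

We call the source *faithful* to a class $\mathcal C$ if each $\theta$ determines a target $\phi_\theta\in\mathcal C$, and all $N$ labels agree with $\phi_\theta$ with probability at least $1-1/N$. Replacing the labels by the values of $\phi_\theta$ then changes $R(T)$ by at most 1. Averaging over $\theta$, we obtain for each $T\le N$:

$$\text{for some }\theta,\text{ the expert makes at least }R(T)-1\text{ expected corrections on }(\phi_\theta,P_\theta).\tag{1}$$

Fix a block $b$. For $0\le j<m$, let $K^{(j)}$ be the knowledge base held just before the first case of block $b$ and depth greater than $j$, or $K_N$ if there is no such case. Each $K^{(j)}$ refines the preceding ones. Let the *probe* $(x^*,s^*_0,\ldots,s^*_m)$ be one further output of the generator of block $b$ and depth $m$, which is not shown to the expert. Put
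$$\varepsilon_j=\Pr[K^{(j)}(x^*)\ne s^*_j].$$
The next lemma shows that if corrections are few, then the successive conclusions on the probe spell out most of its bits.

**Lemma 2.** *Let $j<m$ and $T\le N$ be given. Let $\mu_{b,j}(T)$ be the expected number of corrections caused up to time $T$ by cases of block $b$ and depth $j$. Then*
$$\varepsilon_j\le\frac{\mu_{b,j}(T)}{\rho_j-1}+\exp(-Tp_{j+1}/q).$$

*Proof.* Let $B_t$ be the event that no case of block $b$ and depth greater than $j$ occurs before time $t$. Put
$$r_t=\Pr[B_t\text{ and }K_{t-1}(x^*)\ne s_j^*].$$
The event $B_t$ depends only on blocks and depths, and on this event the keys $\theta_{b,j+1},\ldots,\theta_{b,m}$ have not been read before time $t$. So conditioning on $B_t$, on $K_{t-1}$ and on $\theta_{b,1},\ldots,\theta_{b,j}$ leaves their distribution unchanged. By $(*)$, $r_t$ is then also the probability that $B_t$ holds and $K_{t-1}$ misclassifies a new case of block $b$ and depth $j$.

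The block and depth drawn at time $t$ are independent of the keys, the past and the probe. Hence
$$\mu_{b,j}(T)\ge\frac{p_j-p_{j+1}}q\sum_{t\le T}r_t .$$
Summing over the possible times of the first case of block $b$ and depth greater than $j$ gives
$$\varepsilon_j\le\frac{p_{j+1}}q\sum_{t\le T}r_t+\Big(1-\frac{p_{j+1}}q\Big)^T.$$
Since $p_j-p_{j+1}=(\rho_j-1)p_{j+1}$, the lemma follows. ∎

### 4.3 A Class That Forces Repetition

To match Proposition 1, we need a class with two properties. An unrestricted learner should find each key with a constant number of mistakes. On the other hand, a partition made before the key is known should carry almost no information about the corresponding bit of the probe. Lines over a finite field provide both.

Let $F$ be a field with $Q$ elements. The cases are the tuples $(b,y_1,\ldots,y_m)$ with $b\in[q]$ and $y_j\in F^2$. Here and in Section 5, cases are coded in binary, and unused codes are classified as 0 by all targets.

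A key $\theta_{b,j}$ is an ordered pair $(L^0_{b,j},L^1_{b,j})$ of distinct, parallel, non-vertical lines in $F^2$. Given the keys and a case, let $\ell\le m$ be greatest such that $y_j\in L^0_{b,j}\cup L^1_{b,j}$ for all $j\le\ell$. The value of $\phi_\theta$ on the case is 1 if $\ell=0$, and otherwise it is the bit $c$ with $y_\ell\in L^c_{b,\ell}$. We denote the class of all $\phi_\theta$ by $\mathcal C(q,m,Q)$.

**Lemma 3.** *Some learner makes at most $20qm$ mistakes on every sequence of cases labelled by a member of $\mathcal C(q,m,Q)$.*

*Proof.* Consider first a learner that receives one bit of advice after each mistake. For every line it stores a known part, which is empty, a single point, or the whole line. It predicts as $\phi_\theta$ would if each line were replaced by its known part.

Let $\ell'\le\ell$ be the value it obtains in place of $\ell$. If $\ell'=\ell$, the prediction is correct. So after a mistake, $y_{\ell'+1}$ is a new point on one of the two lines of $\theta_{b,\ell'+1}$, and the advice says which. Two points determine a line. Hence this learner makes at most $4qm$ mistakes and reads at most $4qm$ bits.

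Now run one copy for each of the $2^{4qm}$ advice strings. A copy that meets a contradiction or exhausts its advice predicts 0 from then on. The Weighted Majority algorithm [11] combines $J$ learners, one of which makes at most $a$ mistakes, into a learner that makes at most $2.41(a+\log J)$ mistakes. Here this is at most $2.41\cdot 8qm\le20qm$. ∎

**Proposition 2.** *Let integers $k,q\ge1$, $m\ge2$ and $T\ge q2^{k(m+1)}$ be given. If $Q$ is large enough, then*
$$\operatorname{corr}(\mathcal C(q,m,Q),T)\ \ge\ \min\Big\{\frac{q(2^k-1)(m-1)}{2k},\ 2^{(m-1)(1-2/k)}\Big\}-2 .$$

*Proof.* We define a source with $N=T$, uniformly distributed keys, and all ratios equal to $2^k$. The generator of block $b$ and depth $\ell$ sets $s_0=1$ and draws fair bits $s_1,\ldots,s_\ell$. It draws $y_j$ uniformly from $L^{s_j}_{b,j}$ for $j\le\ell$, and uniformly from $F^2$ for $j>\ell$.

A uniform point on a uniform non-vertical line is uniform in $F^2$, so $(*)$ holds. The label can differ from $\phi_\theta$ only if $y_{\ell+1}$ falls on one of the lines of $\theta_{b,\ell+1}$, which has probability $2/Q$. So the source is faithful when $Q\ge2T^2$. We also take $Q$ so large that $\eta=\sqrt{(T+1)/Q}$ is at most $1/(2k)$.

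Fix an expert and put $R=R(T)$. Choose a block $b$ with $\sum_j\mu_{b,j}(T)\le R/q$. Since $Tp_{j+1}/q\ge2^k$ for all $j<m$, Lemma 2 gives
$$\sum_{j=1}^{m-1}\varepsilon_j\le\frac R{q(2^k-1)}+(m-1)e^{-2^k}.\tag{2}$$

Let $\omega$ consist of the keys, the stream with its blocks and depths, and the expert's random choices. Let $Z_j$ be the rule of $K^{(j)}$ fired by $x^*$, and let $\pi_j$ be its conclusion. Given $\omega$, the rule $Z_j$ determines both $Z_{j-1}$ and $\pi_j$. The expected number of rules in $K^{(m-1)}$ is at most $1+R$. Writing $H$ for Shannon entropy, Jensen's inequality and the chain rule yield
$$\log(1+R)\ge H(Z_{m-1}\mid\omega)\ge\sum_{j=1}^{m-1}H(\pi_j\mid Z_{j-1},\omega).\tag{3}$$

We claim that for $1\le j<m$, every guess of $s^*_j$ based on $(Z_{j-1},\omega)$ is wrong with probability at least $(1-\eta)/2$.

The knowledge base $K^{(j-1)}$ is built before $\theta_{b,j}$ is read. So $K^{(j-1)}$ and the coordinates $y^*_i$ of the probe with $i\ne j$ are jointly independent of $\theta_{b,j}$. Condition on them. Then $Z_{j-1}=f(y^*_j)$ for a fixed function $f$ with at most $T+1$ values. Let $\nu$, $\nu_0$ and $\nu_1$ be the distributions of $f(y)$ for $y$ uniform in $F^2$, $L^0_{b,j}$ and $L^1_{b,j}$, respectively.

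Each of the two lines has the form $\{(w,aw+a'):w\in F\}$ with $(a,a')$ uniform in $F^2$. Its $Q$ points are pairwise independent, and each is uniform in its column. Hence for every value $z$ of $f$, the variable $\nu_c(z)$ has mean $\nu(z)$ and variance at most $\nu(z)/Q$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\nu_c-\nu\|_1\le\sum_z\sqrt{\nu(z)/Q}\le\eta .$$
If we condition on $\omega$ as well, then $s_j^*$ is still a fair bit, and $Z_{j-1}$ has distribution $\nu_c$ given $s^*_j=c$. So the best guess errs with probability $\frac12-\frac14\|\nu_0-\nu_1\|_1$. Taking expectations proves the claim.

Now take as a guess the more likely value of $\pi_j$ given $(Z_{j-1},\omega)$. By the claim, it differs from $\pi_j$ with probability at least $(1-\eta)/2-\varepsilon_j$. The entropy of a bit with mean $p$ is at least $2\min\{p,1-p\}$, so
$$H(\pi_j\mid Z_{j-1},\omega)\ge1-\eta-2\varepsilon_j .$$
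We combine this with (2), (3) and the inequality $\eta+2e^{-2^k}\le1/k$, and obtain
$$\log(1+R)\ge(m-1)\Big(1-\frac1k\Big)-\frac{2R}{q(2^k-1)} .$$
Therefore either $R\ge q(2^k-1)(m-1)/(2k)$, or $\log(1+R)\ge(m-1)(1-2/k)$. The proposition follows from (1). ∎

### 4.4 The Growth Law

We can now prove the main result.

**Theorem 1.** *There is a constant $c_0>0$ such that for all $T\ge4$ and all $M$ with $\log T\le M\le T$,*
$$c_0\,\Phi(M,T)\le G(M,T)\le4\,\Phi(M,T).$$
*The lower bound is attained by classes that can be learned with at most $M$ mistakes on every sequence of cases.*

*Proof.* The upper bound follows from Proposition 1, as $M+1\le2M$.

For the lower bound, let $\kappa$ be the least positive integer with $T^{1/\kappa}\le M2^\kappa/\kappa$, and put $B=M2^\kappa/\kappa$. Then $\Phi(M,T)\le2B$, so it suffices to force $\Omega(B)$ corrections.

Suppose that $\kappa<50$, so that $B=O(M)$. Take $\lfloor M\rfloor$ distinct cases and the class of all functions that vanish elsewhere. Memorising labels costs at most $M$ mistakes. Let $P$ be uniform on these cases, and draw the target uniformly from the class. Each of the cases appears with probability at least $1-1/e$, and is misclassified on its first appearance with probability $1/2$. This gives $\Omega(M)$ corrections.

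Suppose now that $\kappa\ge50$, and put
$$\beta=\log(B/2)=\log M+\kappa-\log\kappa-1 .$$
By minimality of $\kappa$, we have $T^{1/(\kappa-1)}>M2^{\kappa-1}/(\kappa-1)\ge B/2$. Hence
$$M\ge\log T>(\kappa-1)\beta .\tag{4}$$
Clearly $\beta\ge\log M+2$. So (4) gives $M\ge\kappa$, and therefore $\beta\ge\kappa-1$. Set
$$k=\kappa-8,\qquad m=1+\Big\lceil\frac{\beta k}{k-2}\Big\rceil,\qquad q=\Big\lfloor\frac M{20m}\Big\rfloor .$$
We have $m\le2\beta$, so (4) gives $M\ge20m$. Thus $q\ge1$ and $q\ge M/(40m)$. By Lemma 3, the class $\mathcal C(q,m,Q)$ can be learned with at most $M$ mistakes.

Using $\log q\le\beta$, $k^2/(k-2)\le k+3$ and $k\le\beta$, we get
$$\log q+k(m+1)\le\beta+(k+3)\beta+3k\le(k+7)\beta=(\kappa-1)\beta<\log T .$$
So Proposition 2 applies. The first term of its minimum is at least $M2^k/(320k)\ge B/81920$. The second is at least $2^\beta=B/2$. Since $B\ge2^{50}$, subtracting 2 leaves $\Omega(B)$. ∎

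**Corollary 1.** *Let $M$ and $T$ vary in the range of Theorem 1.*

1. *$G(M,T)=O(M)$ if and only if $T\le M^{O(1)}$.*
2. *If $T\to\infty$ and $\log M=o(\sqrt{\log T})$, then $G(M,T)=2^{(1+o(1))\sqrt{\log T}}$.*

*Proof.* If $T\le M^a$, take $k=\lceil a\rceil$. Conversely, if $\Phi(M,T)\le aM$, then the minimising $k$ is bounded in terms of $a$, and $T\le(aM)^k$. For the second statement, the choice $k=\lceil\sqrt{\log T}\rceil$ gives the upper bound. The lower bound holds because $\max\{k,(\log T)/k\}\ge\sqrt{\log T}$ for all $k$. ∎

The corollary reconciles the concern about repetition with the compact knowledge bases seen in experiments. In a simple domain that is observed for a very long time, repetition can force a number of rules that exceeds every polynomial in $M$. But when the number of cases is at most a small power of the number of unavoidable mistakes, reorganising the knowledge base can save only a constant factor. In particular, if a learner's mistakes grow like $T^a$ for some $a>0$, then the single expert given by Proposition 1 with $k=\lceil1/a\rceil$ stays within a constant factor of that learner at all times.

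## 5 Variations on the Scenario

The next two lower bounds use a simpler source. Let $S$ be a nonempty set of bit vectors $s=(s_0,\ldots,s_{m-1})$, and put $s_m=0$. The cases are the pairs $(y,s)\in[Q]^m\times S$. We write $\operatorname{lcp}$ for the length of the longest common prefix of two sequences. For $\theta\in[Q]^m$, define
$$\psi_\theta(y,s)=s_{\operatorname{lcp}(y,\theta)},$$
and let $\mathcal D(S,Q)$ be the class of all $\psi_\theta$.

This class can be learned with at most $m$ mistakes. A learner that knows $\theta_1,\ldots,\theta_j$ knows the label of every case whose first component does not extend this prefix. On the other cases it predicts $s_j$, and a mistake reveals that $\theta_{j+1}=y_{j+1}$.

The associated source has one block, and its keys are the coordinates of a uniform $\theta$. The generator of depth $\ell$ draws $s$ uniformly from $S$, copies the first $\ell$ coordinates of $y$ from $\theta$, and draws the others uniformly. It satisfies $(*)$, and it is faithful for $Q\ge N^2$, which we assume.

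**Lemma 4.** *Let $J$ be a set of positions such that any two members of $S$ differ somewhere in $J$. If $\sum_{j\in J}\varepsilon_j\le1/2$, then $1+R(N)\ge|S|/2$.*

*Proof.* With probability at least $1/2$, we have $K^{(j)}(x^*)=s_j^*$ for all $j\in J$. Fix the keys and the whole run. All these conclusions are determined by the rule of $K_N$ that $x^*$ fires. So each rule of $K_N$ accounts for at most one value of $s^*$ for which the event holds. Since $s^*$ is uniform in $S$, the event has probability at most $(1+R(N))/|S|$. ∎

### 5.1 Unknown Lifetime

In Theorem 1, the expert may tune $k$ to the number of cases. When $M$ is small, not knowing that number multiplies the exponent by exactly $\sqrt2$.

**Theorem 2.**

1. *For every learner there is one expert who, for all $\phi$, $P$ and $T$, makes at most $(4M+2)\,2^{\sqrt{2\log T}}$ expected corrections up to time $T$. Here $M$ is the learner's expected number of mistakes up to time $T$.*
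2. *Let $0<\lambda<1$ be given. For all large enough $m$, there is a class, learnable with $m$ mistakes, with the following property. For every expert, there are $T\ge2^m$, a target in the class and a distribution for which the expected number of corrections up to time $T$ is at least $2^{\lambda\sqrt{2\log T}}$.*

*Proof.* For the first statement, proceed as in Proposition 1, but select the indices $i_j=j(j+1)/2$ for $j\ge0$. Since $\tau_0=1$, the constant reference is never used. Only the values $j\le\sqrt{2\log T}$ matter up to time $T$. The reference with index $i_j$ is used fewer than $2^{i_j+j+2}$ times, so it contributes at most $2^{j+2}\sum_{t\in I_{i_j}}e_t$ to $\mathbb E[W]$. Hence $\mathbb E[W]\le4M\,2^{\sqrt{2\log T}}$. There are at most $1+\sqrt{2\log T}$ replacements, and Lemma 1 gives the bound.

For the second statement, put $j_0=\lceil\sqrt{2m}\rceil$ and $J=\{j_0,\ldots,m-1\}$. Let $S$ consist of all vectors that vanish outside $J$, and consider $\mathcal D(S,Q)$. Take
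$$\rho_j=2^{j+1},\qquad T_j=2^{j+1}/p_{j+1}=2^{(j+1)(j+4)/2},\qquad N=T_{m-1}.$$
For $j\in J$, we have $T_j\ge2^m$ and $\sqrt{2\log T_j}\le j+3$.

Suppose that some expert contradicts the statement. By (1), $R(T_j)\le2^{\lambda(j+3)}+1$ for all $j\in J$. Lemma 2, applied with $T=T_j$, gives
$$\varepsilon_j\le(2^{\lambda(j+3)}+1)\,2^{-j}+\exp(-2^{j+1}).$$
The right-hand side is summable over $j$ and does not depend on $m$. So $\sum_{j\in J}\varepsilon_j\le1/2$ when $m$ is large. Lemma 4 then gives $2^{\lambda(m+2)}+2\ge2^{m-j_0-1}$, which is false for large $m$. ∎

### 5.2 Classes of Fixed VC Dimension

A set of cases is *shattered* by a class if the class labels it in all possible ways. The *VC dimension* of the class is the greatest size of a shattered set. In VC dimension $d$, an unrestricted learner needs only $O(d\log T)$ mistakes [7]. For RDR the growth is still polylogarithmic, but its degree is exponential in $d$.

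**Theorem 3.** *Fix $d\ge5$. As $T\to\infty$, the supremum of $\operatorname{corr}(\mathcal C,T)$ over classes of VC dimension at most $d$ is*
$$\Omega\big((\log T/\log\log T)^{2^{d-1}}\big)\quad\text{and}\quad O\big((\log T)^{2^{d+1}}\big),$$
*where the constants depend only on $d$.*

*Proof.* For the upper bound, start an epoch at each time $2^i$, with a reference in $\mathcal C$ that is correct on all earlier cases. A member of $\mathcal C$ that is correct on $t$ random cases has expected error $O(d\log(t+2)/(t+1))$ [3]. So $\mathbb E[W]=O(d\log^2T)$.

The family of functions $g\mapsto g(x)$ on $\mathcal C$, for $x\in X$, has VC dimension less than $2^{d+1}$ [1]. A family of VC dimension $D$ has at most $(j+1)^D$ restrictions to $j$ points [13]. Hence $A_j\le(j+1)^{2^{d+1}-1}$. There are at most $1+\log T$ epochs, and Lemma 1 gives the bound.

For the lower bound, put $r=2^{d-1}$ and $m=\lfloor\log T/(2r\log\log T)\rfloor$. Let $S$ be the set of vectors with exactly $r$ ones. Take $N=T$ and all ratios equal to $\rho=4|S|+1$. For large $T$, we have $\rho^{m+1}\le T$. If $R(T)\le|S|$, then Lemma 2 gives
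$$\sum_{j<m}\varepsilon_j\le\tfrac14+me^{-\rho}\le\tfrac12,$$
and Lemma 4 applies. So in any case $R(T)\ge|S|/2-1$. By (1), $\operatorname{corr}(\mathcal D(S,Q),T)\ge\frac12\binom mr-2$, which has the required order.

It remains to show that $\mathcal D(S,Q)$ does not shatter any set of $D=d+1$ cases. Arrange the first components of these cases in a prefix tree. Descend from the root, always moving to a child with the greatest number of cases below it, and let $x=(y,s)$ be a case at the end of this path. A subtree $U$ that hangs off the path holds $D_U\le D/2$ of the cases, and $\sum_UD_U\le D$.

Suppose that $\psi_\theta(x)=1$. Then $\ell=\operatorname{lcp}(y,\theta)$ is one of the $r$ positions where $s$ is 1. After $\ell$ steps, $\theta$ leaves the path and enters a subtree $U$, which may hold none of the cases. Every case $(y',s')$ outside $U$ receives the label $s'_{\min\{\ell,\operatorname{lcp}(y,y')\}}$. This expression defines one labelling of all $D$ cases for each $\ell$, and $\psi_\theta$ can depart from it only inside $U$. By convexity, $2^{D_U}-1\le(2D_U/D)(2^{D/2}-1)$. So the number of labellings in which $x$ is positive is at most
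$$r+\sum_U(2^{D_U}-1)\le2^{d-1}+2(2^{D/2}-1)<2^d,$$
where the last step uses $d\ge5$. Shattering would require $2^d$ such labellings. ∎

### 5.3 Conjunctive Exceptions

The framework of [4] allows arbitrary formulas, whereas practical systems usually ask for conjunctions. Our lower bounds hold all the more under this restriction. The next proposition shows that the dependence on $T$ remains subpolynomial for targets that are small decision trees.

**Proposition 3.** *Let $\sigma,T\ge2$ be given. There is an expert, all of whose exceptions are conjunctions of literals, with the following property. For every distribution and every target computed by a decision tree with at most $\sigma$ leaves, her expected number of corrections up to time $T$ is at most*
$$\operatorname{poly}(n,\sigma,\log T)\cdot4^{\sqrt{\log\sigma\,\log T}}.$$

*Proof.* Put $v=\lceil\sqrt{\log T/\log\sigma}\rceil$ and $\rho=\lceil T^{1/v}\rceil$. Epochs start at times $1,\rho,\ldots,\rho^{v-1}$. Each reference is a tree with at most $\sigma$ leaves that is correct on all earlier cases. There are $(2n)^{O(\sigma)}$ such trees. By the union bound, one that is correct on $t$ random cases has expected error $O(\sigma\log(2n)/(t+1))$. Hence $\mathbb E[W]=O(v\rho\sigma\log(2n))$.

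The expert maintains an auxiliary decision tree $\Delta$, initially a single leaf. At the start of each epoch, she grafts a copy of the reference, with its labels, below every leaf of $\Delta$. Whenever $\Delta$ misclassifies $x_t$, she isolates $x_t$ by adding at most $n$ leaves, and changes the label of that case only. This happens at most $W$ times. So $\Delta$ is always correct on the cases received, and it never has more than $(1+nW)\sigma^v$ leaves.

When a correction is required, she first updates $\Delta$, and then enters as exception the conjunction that defines the leaf containing $x_t$. All exceptions are nodes of $\Delta$, so this leaf lies within a single rule. An earlier case in the leaf would have the same label as $x_t$ and fire the same rule. It would thus be misclassified by $K_{t-1}$, which is impossible. So the exception complies with Definition 2, and no node is used twice.

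The number of corrections is therefore at most $2(1+nW)\sigma^v$. The bound follows from $\rho\le2\cdot2^{\sqrt{\log\sigma\log T}}$ and $\sigma^v\le\sigma\,2^{\sqrt{\log\sigma\log T}}$. ∎

## 6 Conclusion and Further Work

We have determined, up to a constant factor, the worst-case cost of building a knowledge base from random cases by local repairs alone. The overhead is constant as long as the number of cases is polynomial in the number of unavoidable mistakes. Beyond that point, there are domains where no expert can escape repetition, and a worst-case optimal response is to patch individual cases and to generalise on a geometric schedule.

These results describe what the methodology permits. They do not assert that human experts follow an optimal schedule, and it would be useful to compare the schedule of Proposition 1 with the logs of deployed systems. Three theoretical questions remain. We have no matching lower bound for Proposition 3. The exponents in Theorem 3 differ by a factor of four. Finally, we have assumed that the expert's labels define a fixed function; a model in which she can contradict herself would need a weaker requirement than correctness on all past cases.
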